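\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\HTT}{\mathcal{H}_{\mathrm{TT}}}
\newcommand{\HBL}{\mathcal{H}_{\mathrm{BL}}}
\newcommand{\HR}{\mathcal{H}_{\mathrm{R}}^{\Lambda}}
\newcommand{\jb}{\overline{\jmath}}
\newcommand{\kb}{\overline{k}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\graph}{graph}

\title{\LARGE\bf Short Proofs of the Boundary Layer and Reduction Theorems
for Two-Timescale Asymptotic Simulations of Hybrid Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
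\maketitle

\begin{abstract}
Short proofs are given of two theorems of Crisafulli and Teel on bounded,
complete two-timescale asymptotic simulations of hybrid inclusions. The first
states that, when the step sizes are separated, such a simulation is an
asymptotic simulation of the boundary layer system. The second states that its
slow component is an asymptotic simulation of the reduced system built from any
mapping whose graph contains the $\omega$-limit set. Each proof takes one
paragraph. Weak invariance and internal chain transitivity of the limit set of
an asymptotic simulation are then derived directly, assuming of the system only
that its flow map has convex values, so that no regularity analysis of the
reduced system is needed. An example shows that the separation condition used
here, which is weaker than a vanishing step size ratio, is necessary for the
first theorem to hold for all systems.
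\end{abstract}

\section{Introduction}
This note simplifies the two-timescale theory of asymptotic simulations of
hybrid inclusions developed by Crisafulli and Teel \cite{CT}. That theory builds
on the single-timescale results of Goebel and Teel \cite{GT}, which descend from
\cite{BH} and \cite{BHS}. Its counterparts for systems without jumps include
\cite{Borkar97}, \cite{RB}, and \cite{Borkar25}. The main results of \cite{CT}
are a boundary layer theorem and a reduction theorem. They appear below as
Theorems~\ref{thm:BL} and~\ref{thm:R}, with the same conclusions and weaker
hypotheses.

In \cite{CT}, the boundary layer theorem is proved by multiplying the slow
velocities by the ratio of the step sizes. One must then find the accumulation
points of the rescaled sequence, rewrite the error sums in the other clock, and
compare the index sets of the two clocks in a separate lemma. We avoid these
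steps by giving the slow iterates the velocity \emph{zero}. This is legitimate
because a late block of indices of bounded fast length has vanishing slow
length. In both theorems the graph conditions then follow by applying a fixed
linear map to an outer limit. For the reduction theorem we use the same velocity
as \cite{CT}, and treat flows and jumps together.

To describe limit sets, \cite{CT} proves that the reduced system satisfies the
Hybrid Basic Conditions and then invokes \cite[Thm.~5.1]{GT}. The latter is
obtained from a theory of abstract hybrid curves, graphical convergence, and
asymptotic solutions, which has a wider scope than is needed here. We replace
both steps by one compactness lemma. It needs only convex values of the flow
map, which the reduced system has by construction. The proofs of
Theorems~\ref{thm:BL} and~\ref{thm:R} do not use this lemma.

The ingredients are classical. That the slow iterates are frozen on the fast
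clock is Borkar's idea \cite{Borkar97}. The error condition in the definition of
an asymptotic simulation is of Kushner--Clark type, and equivalent forms of such
conditions, including forms on sequences of intervals, are studied in \cite{KH}
and \cite{WCK}. Taking limits of shifted iterates and cutting the iterates into
chains follows the strategy of \cite{BHS} and \cite{GT}. The use of convexity is
a variant of the convergence theorem for differential inclusions \cite{AC}.

The proofs of the general results are in the Appendix and rely on no result of
\cite{CT} or \cite{GT}. Section~\ref{sec:example} shows that our separation
condition is sharp. The application to stochastic optimization in \cite{CT} is
not revisited.

\emph{Notation:} Tuples of vectors are identified with column vectors, and
$\overline{\mathrm{co}}$ is the closed convex hull. For a set-valued mapping $M$
and a set $S$, let $\graph(M_S):=\{(x,y):x\in S,\ y\in M(x)\}$. For a sequence of
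vectors, $\limsup z_k$ is its \emph{outer limit}, the set of its accumulation
points. If $\{z_k\}$ is bounded and $\pi$ is continuous, the
Bolzano--Weierstrass theorem gives
\begin{equation}\label{eq:image}
  \limsup_{k\to\infty}\pi(z_k)=\pi\Bigl(\limsup_{k\to\infty}z_k\Bigr).
\end{equation}

\section{Hybrid Inclusions}
Sets $C,D\subset\R^n$ and set-valued mappings $F,G:\R^n\rightrightarrows\R^n$
define the hybrid inclusion $\Hc=(C,F,D,G)$, written
\[
  \begin{aligned}
    x&\in C &\quad \dot x&\in F(x)\\
    x&\in D &\quad x^+&\in G(x).
  \end{aligned}
\]
A hybrid arc $\psi$ is defined on a hybrid time domain and is locally absolutely
continuous in $t$ for each $j$; see \cite{GST}. It is a \emph{solution} if
$\psi(0,0)\in C\cup D$ and
\begin{itemize}
  \item $(\psi(t,j),\dot\psi(t,j))\in\graph(F_C)$ for almost all $t$ in each
  interval of flow;
  \item $(\psi(t,j),\psi(t,j+1))\in\graph(G_D)$ at each jump.
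\end{itemize}
A solution with unbounded domain is \emph{complete}. Both \cite{CT} and
\cite[Thm.~5.1]{GT} impose the Hybrid Basic Conditions
\cite[Assumption~6.5]{GST}. These include convexity of $F(x)$ for $x\in C$. No
condition on the data is in force below unless it is stated.

\subsection{Weak Invariance and Internal Chain Transitivity}
Let $K\subset\R^n$ be compact.

\begin{definition}
$K$ is \emph{weakly invariant} for $\Hc$ if, given $x\in K$ and $T>0$, some
complete solution $\psi$ with range in $K$ satisfies $\psi(t,j)=x$ at a time with
$t+j\ge T$.
\end{definition}

\begin{definition}
$K$ is \emph{internally chain transitive} for $\Hc$ if, given $x,y\in K$ and
$T,\eps>0$, there are points $x=x_0,\dots,x_N=y$, with $N\ge1$, having the
following property. For each $i<N$, some solution $\psi_i$ starts at $x_i$ and
stays in $K$ up to a time $(t,j)$ with $t+j\ge T$ and
$|\psi_i(t,j)-x_{i+1}|\le\eps$.
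\end{definition}

\section{Asymptotic Simulations of Hybrid Inclusions}
The notions in this section come from \cite[Sec.~5]{GT}. We phrase the error
condition in terms of sequences of blocks.

\subsection{Hybrid Sequences}
A \emph{hybrid sequence} is a mapping $\phi:\dom\phi\to\R^n$ whose domain is a
path in $\Z_{\ge0}^2$ that starts at $(0,0)$ and in which each step increases by
one either $k$ (a flow step) or $j$ (a jump). It is \emph{complete} if the path
is infinite, \emph{$k$-complete} if there are infinitely many flow steps, and
\emph{$j$-complete} if there are infinitely many jumps. The flow step from $k$ to
$k+1$ starts at $(k,\jb_k)$, and the jump from $j$ to $j+1$ starts at
$(\kb_j,j)$. Write
\[
  \Delta_k\phi:=\phi(k+1,\jb_k)-\phi(k,\jb_k).
\]
The set $\omega(\phi)$ consists of the accumulation points of $\phi(k,j)$ as
$k+j\to\infty$. It is nonempty and compact when $\phi$ is bounded and complete.

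\subsection{Asymptotic Simulations}
Step sizes $h=\{h_k\}_{k\ge1}$ are \emph{admissible} if they are positive, tend
to zero, and have infinite sum. Let $\tau_k:=h_1+\dots+h_k$, with $\tau_0:=0$,
and $m(t):=\max\{k:\tau_k\le t\}$.

\begin{definition}\label{def:window}
An \emph{$h$-window} is a sequence of possibly empty blocks
$I_\nu=\{i\in\Z_{\ge0}:a_\nu\le i<b_\nu\}$ such that $a_\nu\to\infty$ and the
lengths $\sum_{i\in I_\nu}h_{i+1}$ are bounded. A bounded sequence
$\{f_k\}_{k\ge0}$ is an \emph{$h$-velocity} of a $k$-complete $\phi$ if, along
every $h$-window,
\begin{equation}\label{eq:velocity}
  \sum_{i\in I_\nu}\Delta_i\phi=\sum_{i\in I_\nu}h_{i+1}f_i+o(1).
\end{equation}
\end{definition}

This is the error condition of \cite{CT}, which asks that
\[
  \lim_{a\to\infty}\ \sup_{a<b\le m(\tau_a+T)}
  \Bigl|\sum_{i=a}^{b-1}(\Delta_i\phi-h_{i+1}f_i)\Bigr|=0
\]
for all $T>0$. Indeed, these suprema bound the error in \eqref{eq:velocity} along
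any window with lengths at most $T$. Conversely, the blocks that attain them form
a window.

\begin{definition}\label{def:sim}
Let $\phi$ be a bounded, complete hybrid sequence and let $h$ be admissible. The
pair $(\phi,h)$ is an \emph{asymptotic simulation} of $\Hc$ provided that:
\begin{enumerate}
  \item if $\phi$ is $k$-complete, it has an $h$-velocity $\{f_k\}$ with
  \begin{equation}\label{eq:F}
    \limsup_{k\to\infty}\,(\phi(k,\jb_k),f_k)\subset\graph(F_C);
  \end{equation}
  \item if $\phi$ is $j$-complete, then
  \begin{equation}\label{eq:G}
    \limsup_{j\to\infty}\,(\phi(\kb_j,j),\phi(\kb_j,j+1))\subset\graph(G_D).
  \end{equation}
\end{enumerate}
\end{definition}

Under the Hybrid Basic Conditions, the next statement is \cite[Thm.~5.1]{GT}.

\begin{proposition}\label{prop:omega}
Let $(\phi,h)$ be an asymptotic simulation of $\Hc$, and let $F(x)$ be convex for
each $x\in C$. Then the nonempty compact set $\omega(\phi)$ is weakly invariant
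and internally chain transitive for $\Hc$.
\end{proposition}

\section{Two-Timescale Asymptotic Simulations}
Vectors in $\R^n=\R^{n_s}\times\R^{n_f}$ are split as $x=(x_s,x_f)$ into a slow
and a fast part.

\subsection{Two-Timescale System}
Let $\HTT:=(C,F,D,G)$, where $F(x)=F_s(x)\times F_f(x)$. This is the system
called $\Hc^1_{\mathrm{TT}}$ in \cite{CT}. Its two parts are simulated with
different step sizes.

\begin{definition}\label{def:TT}
Let $\Phi=(\phi_s,\phi_f)$ be a bounded, complete hybrid sequence and let
$h_s,h_f$ be admissible. The triple $(\Phi,h_s,h_f)$ is a \emph{two-timescale
asymptotic simulation} of $\HTT$ provided that:
\begin{enumerate}
  \item if $\Phi$ is $k$-complete, then $\phi_r$ has an $h_r$-velocity
  $\{f_{r,k}\}$ for $r\in\{s,f\}$, and, with $f_k:=(f_{s,k},f_{f,k})$,
  \[
    L_F:=\limsup_{k\to\infty}\,(\Phi(k,\jb_k),f_k)\subset\graph(F_C);
  \]
  \item if $\Phi$ is $j$-complete, then
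  \[
    L_G:=\limsup_{j\to\infty}\,(\Phi(\kb_j,j),\Phi(\kb_j,j+1))
  \]
  is contained in $\graph(G_D)$.
\end{enumerate}
\end{definition}

The definition in \cite{CT} also requires $h_{s,k}/h_{f,k}\to0$. We keep the
separation of timescales as a distinct hypothesis, in the form in which it is
used.

\begin{definition}
The step sizes $h_s,h_f$ are \emph{separated} if
\begin{equation}\label{eq:sep}
  \sum_{i\in I_\nu}h_{s,i+1}\to0\quad\text{along every $h_f$-window.}
\end{equation}
\end{definition}

A vanishing ratio implies \eqref{eq:sep}, since the sum is at most
$\sup_{k>a_\nu}(h_{s,k}/h_{f,k})$ times the bounded quantity
$\sum_{i\in I_\nu}h_{f,i+1}$. The results below therefore apply to every
two-timescale asymptotic simulation in the sense of \cite{CT}.

\subsection{Boundary Layer System}
Freezing the slow state during flows gives the \emph{boundary layer system}
\[
  \HBL:=(C,\widetilde F,D,G),\qquad \widetilde F(x):=\{0\}\times F_f(x).
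\]
The following result contains \cite[Thm.~1]{CT}.

\begin{theorem}\label{thm:BL}
If $(\Phi,h_s,h_f)$ is a two-timescale asymptotic simulation of $\HTT$ with
separated step sizes, then $(\Phi,h_f)$ is an asymptotic simulation of $\HBL$.
\end{theorem}

If, in addition, $F_f$ has convex values on $C$, Proposition~\ref{prop:omega}
shows that $\omega(\Phi)$ is weakly invariant and internally chain transitive for
$\HBL$. This information guides the choice of the mapping $\Lambda$ below.

\subsection{Reduced System}
Given $\Lambda:\R^{n_s}\rightrightarrows\R^{n_f}$ and $S\in\{C,D\}$, let
\[
  \Lambda^S(x_s):=\{x_f\in\Lambda(x_s):(x_s,x_f)\in S\},
\]
and let $G_s(x):=\{y_s:y\in G(x)\}$. The \emph{reduced system} $\HR$ is
\[
  \begin{aligned}
    x_s&\in\dom\Lambda^C &\quad
      \dot x_s&\in\overline{\mathrm{co}}\,F_s(x_s,\Lambda^C(x_s))\\
    x_s&\in\dom\Lambda^D &\quad
      x_s^+&\in G_s(x_s,\Lambda^D(x_s)).
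  \end{aligned}
\]
The next two results contain \cite[Thm.~2]{CT} and \cite[Cor.~1]{CT}. Those are
stated for a vanishing step size ratio, a compact $\graph(\Lambda)$, and data
satisfying the Hybrid Basic Conditions.

\begin{theorem}\label{thm:R}
If $(\Phi,h_s,h_f)$ is a two-timescale asymptotic simulation of $\HTT$ and
$\omega(\Phi)\subset\graph(\Lambda)$, then $(\phi_s,h_s)$ is an asymptotic
simulation of $\HR$.
\end{theorem}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:R}, the set $\omega(\phi_s)$ is
nonempty, compact, weakly invariant, and internally chain transitive for $\HR$.
If $\mathcal K$ contains every set with these four properties, then
\[
  \omega(\Phi)\subset\graph(\Lambda)\cap(\mathcal K\times\R^{n_f}).
\]
\end{corollary}

\section{Example - Sharpness of the Separation Condition}\label{sec:example}
Condition \eqref{eq:sep} permits occasional slow steps that are as large as the
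fast ones, in the spirit of the infrequent updates of \cite{BB}. Let
$h_{f,k}=k^{-1/2}$, and let $h_{s,k}$ be $k^{-1/2}$ if $k$ is a perfect square
and $k^{-1}$ otherwise. The ratio does not tend to zero. However, if the steps
with $1\le a<k\le b$ have fast length at most $T$, then
$\sqrt b-\sqrt a\le(b-a)/\sqrt b\le T$. At most $T+1$ of these indices are
squares, so the slow length is at most $(2T+1)a^{-1/2}$, and \eqref{eq:sep}
holds. A timer with resets shows that no weaker condition on the step sizes
suffices.

\begin{proposition}
Let $h_s,h_f$ be admissible, and let $\HTT$ have the data $C=D=\R^2$,
$F\equiv\{(1,0)\}$, $G\equiv\{(0,0)\}$. If every two-timescale asymptotic
simulation $(\Phi,h_s,h_f)$ of $\HTT$ makes $(\Phi,h_f)$ an asymptotic simulation
of $\HBL$, then $h_s,h_f$ are separated.
\end{proposition}

\begin{proof}
Alternate flow steps and jumps by setting $\Phi(k,k):=(0,0)$ and
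$\Phi(k+1,k):=(h_{s,k+1},0)$. Definition~\ref{def:TT} holds with $f_k=(1,0)$.
Since $\widetilde F\equiv\{0\}$, an $h_f$-velocity of $\Phi$ that satisfies
\eqref{eq:F} for $\HBL$ tends to zero. By \eqref{eq:velocity},
$\sum_{i\in I_\nu}h_{s,i+1}=\sum_{i\in I_\nu}\Delta_i\phi_s\to0$ along every
$h_f$-window.
\end{proof}

\section*{Appendix}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\begin{proof}[Proof of Theorem~\ref{thm:BL}]
The jump conditions for $\HTT$ and $\HBL$ coincide, so let $\Phi$ be
$k$-complete. By \eqref{eq:sep}, every $h_f$-window is an $h_s$-window, and along
it
\[
  \sum_{i\in I_\nu}\Delta_i\phi_s
  =\sum_{i\in I_\nu}h_{s,i+1}f_{s,i}+o(1)=o(1),
\]
because $\{f_{s,k}\}$ is bounded. Hence $\{(0,f_{f,k})\}$ is an $h_f$-velocity of
$\Phi$. By \eqref{eq:image}, the outer limit in \eqref{eq:F} for this velocity is
the image of $L_F$ under $(x,y)\mapsto(x,(0,y_f))$, and this map sends
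$\graph(F_C)$ into $\graph(\widetilde F_C)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:R}]
When $\Phi$ is $k$-complete, use the given $h_s$-velocity $\{f_{s,k}\}$ of
$\phi_s$. By \eqref{eq:image}, the outer limits in \eqref{eq:F} and \eqref{eq:G}
for $\phi_s$ are the images of $L_F$ and $L_G$ under $(x,y)\mapsto(x_s,y_s)$. Any
$(x,y)$ in $L_F$ or $L_G$ has $x\in\omega(\Phi)\subset\graph(\Lambda)$. Thus
$x_f\in\Lambda^C(x_s)$ and $y_s\in F_s(x)$ in the first case, and
$x_f\in\Lambda^D(x_s)$ and $y_s\in G_s(x)$ in the second. These give \eqref{eq:F}
and \eqref{eq:G} for $\HR$.
\end{proof}

This completes the proofs of the two theorems. What follows concerns limit sets
only.

Assume the hypotheses of Proposition~\ref{prop:omega} and fix $T\ge1$. The
function $\sigma(k,j):=\tau_k+j$ increases to infinity along $\dom\phi$, with
increments that are eventually at most $1$. Call a pair $(p,q)$ of points of
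$\dom\phi$ a \emph{link} if $T\le\sigma(q)-\sigma(p)\le3T$. Let $R_T$ be the set
of all pairs $(\psi(0,0),\psi(t,j))$, where $\psi$ is a complete solution with
range in $\omega(\phi)$ and $t+j\ge T$.

\begin{lemma}\label{lem}
If $(p_\nu,q_\nu)$ are links and $\sigma(p_\nu)\to\infty$, then
$\limsup_{\nu\to\infty}(\phi(p_\nu),\phi(q_\nu))\subset R_T$.
\end{lemma}

\begin{proof}
We may assume that $(\phi(p_\nu),\phi(q_\nu))$ converges. Write
$p_\nu=(k_\nu,j_\nu)$, and assign to each point $(l,i)\in\dom\phi$ from $p_\nu$
onward the \emph{relative time} $(\tau_l-\tau_{k_\nu},\,i-j_\nu)$. Let
$(t_{\nu,j},j)$ be the relative time of the first such point with $i=j_\nu+j$,
and let $z_{\nu,j}$ be the value of $\phi$ there. If there is no such point, put
$t_{\nu,j}:=\infty$ and $z_{\nu,j}:=0$. With $f_k:=0$ if $\phi$ is not
$k$-complete, define
\[
  v_\nu(t):=f_{m(\tau_{k_\nu}+t)},\qquad w_\nu(t):=\int_0^t v_\nu(s)\,ds .
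\]
The $w_\nu$ are uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and a
diagonal argument, pass to a subsequence along which $w_\nu\to w$ locally
uniformly and, for every $j$, $t_{\nu,j}\to t_j\in[0,\infty]$ and
$z_{\nu,j}\to z_j$. Then $0=t_0\le t_1\le\cdots$, and
\[
  \psi(t,j):=z_j+w(t)-w(t_j),\qquad t\in[t_j,t_{j+1}]\cap\R,
\]
is a hybrid arc with unbounded domain and $\psi(0,0)=\lim\phi(p_\nu)$. It has the
following property, also along subsequences.

\smallskip
$(*)$ \emph{If points $r_\nu\in\dom\phi$ have relative times $(s_\nu,j)\to(t,j)$
with $t<\infty$, then $(t,j)\in\dom\psi$ and $\phi(r_\nu)\to\psi(t,j)$.}
\smallskip

Indeed, $t_{\nu,j}\le s_\nu\le t_{\nu,j+1}$, and only flow steps lie between the
relative times $(t_{\nu,j},j)$ and $(s_\nu,j)$. If $\phi$ is $k$-complete, then
$k_\nu\to\infty$ and these steps form an $h$-window. Otherwise there are none for
large $\nu$. In either case, their increments telescope and, by
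\eqref{eq:velocity},
\[
  \phi(r_\nu)-z_{\nu,j}=w_\nu(s_\nu)-w_\nu(t_{\nu,j})+o(1),
\]
which proves $(*)$.

\emph{Jumps.} If $t_{j+1}<\infty$, then for large $\nu$ the sequence $\phi$ jumps
at relative time $(t_{\nu,j+1},j)$. In particular, $\phi$ is $j$-complete and
$j_\nu\to\infty$. Applying $(*)$ to both ends of these jumps and using
\eqref{eq:G} gives $(\psi(t_{j+1},j),\psi(t_{j+1},j+1))\in\graph(G_D)$.

\emph{Flows.} Let $t_j<t<t_{j+1}$, or let $(t,j)=(0,0)$ with $t_1>0$. Then $\phi$
is $k$-complete, since otherwise all $t_j$ vanish. Put
$l_\nu:=m(\tau_{k_\nu}+t)$. For large $\nu$ we have
$t_{\nu,j}\le t<t_{\nu,j+1}$, so $\jb_{l_\nu}=j_\nu+j$. As the step sizes tend to
zero, the relative time of $(l_\nu,\jb_{l_\nu})$ tends to $(t,j)$, and $(*)$
gives $\phi(l_\nu,\jb_{l_\nu})\to\psi(t,j)$. Since $v_\nu(t)=f_{l_\nu}$,
condition \eqref{eq:F} shows that the nonempty compact set
$V(t):=\limsup_\nu v_\nu(t)$ satisfies
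\begin{equation}\label{eq:V}
  \psi(t,j)\in C,\qquad V(t)\subset F(\psi(t,j)).
\end{equation}
For $u\in\mathbb Q^n$ and $0\le\alpha<\beta$, Fatou's lemma for the uniformly
bounded functions $\langle u,v_\nu\rangle$ gives
\[
  \langle u,w(\beta)-w(\alpha)\rangle
  \le\int_\alpha^\beta\max_{v\in V(s)}\langle u,v\rangle\,ds .
\]
By Lebesgue's differentiation theorem, for almost every $t$ we get
$\langle u,\dot w(t)\rangle\le\max_{v\in V(t)}\langle u,v\rangle$ for all
rational $u$, and hence for all $u$. So $\dot w(t)$ lies in the convex hull of
the compact set $V(t)$. By \eqref{eq:V} and convexity,
$\dot\psi(t,j)\in F(\psi(t,j))$ for almost every $t\in(t_j,t_{j+1})$.

Also $\psi(0,0)\in D$ if $t_1=0$, and $\psi(0,0)\in C$ otherwise. Thus $\psi$ is
a complete solution. Its values at the times $(t_j,j)$ and inside the intervals
of flow were obtained as limits of late values of $\phi$. By continuity, its
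range lies in the closed set $\omega(\phi)$. Finally, along a subsequence the
relative times of $q_\nu$ converge to some $(t,j)$ with $t+j\ge T$, and $(*)$
gives $\lim\phi(q_\nu)=\psi(t,j)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:omega}]
It suffices to consider $T\ge1$. Let $x,y\in\omega(\phi)$ and $\eps>0$. Every
sufficiently late point of $\dom\phi$ is the start of a link and the end of a
link. Apply Lemma~\ref{lem} to links whose final values tend to $x$. As $\phi$ is
bounded, this yields a pair in $R_T$ with second entry $x$, which proves weak
invariance. Links whose initial values tend to $x$ likewise yield a pair
$(x,x')\in R_T$.

By Lemma~\ref{lem} and boundedness, $(\phi(p),\phi(q))$ is within $\eps/2$ of
$R_T$ for all sufficiently late links $(p,q)$. Choose a late $p$ with
$|\phi(p)-x'|\le\eps/2$, and then $q$ with $\sigma(q)\ge\sigma(p)+T$ and
$|\phi(q)-y|\le\eps/2$. Split the path from $p$ to $q$ into links by removing
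pieces of $\sigma$-length in $[T,2T]$ until at most $3T$ remains. Approximating
these links in order gives $(x_1,x_1'),\dots,(x_N,x_N')\in R_T$ with
\[
  |x'-x_1|\le\eps,\quad |x_i'-x_{i+1}|\le\eps\ \ (i<N),\quad |x_N'-y|\le\eps .
\]
Hence $x,x_1,\dots,x_N,y$ is the required chain.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The flow map of $\HR$ has convex values by definition, so Theorem~\ref{thm:R} and
Proposition~\ref{prop:omega} give the first assertion. If $x\in\omega(\Phi)$,
then $x\in\graph(\Lambda)$ and $x_s\in\omega(\phi_s)\subset\mathcal K$.
\end{proof}

\end{document}
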